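# A Sharp Phase Transition in the Anti-Persistent Minority Game with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an idealized crowded Minority Game defined by one rule: the first two occurrences of every sufficiently long history are followed by opposite outcomes. We prove that after $n$ rounds any such game has a transition at memory $M=(1+o(1))\log_2 n$. The predictability vanishes if $2^M/n\to0$, whereas for large $n$ no history longer than $(1+\epsilon)\log_2 n$ has occurred twice. For the Ehrenfeucht–Mycielski sequence this gives the asymptotics of the longest match, and it shows that almost all words of length $M$ appear within $2^{M+o(M)}$ digits.

---

The Minority Game (MG) [1] was designed to test whether agents who exploit patterns in a market end up removing them. Agents repeatedly choose between two actions, and the less popular action wins. Their strategies are tables which assign an action to each *history*, that is, to each string of the last $M$ outcomes.

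Challet and Marsili [2] measured what is left to exploit by an order parameter $\theta$, and found numerically that it vanishes when the game is crowded. In that phase the game is *anti-persistent*: on returning to a history it tends to reverse the previous outcome [2,3]. They stressed that such a market is free of arbitrage only for strategies of length $M$. Indeed, strict anti-persistence at one value of $M$ leads to cycles of period $2^{M+1}$, which an observer with one more bit of memory predicts perfectly [4].

What happens if agents with ever longer memories enter the game? Let there be $2^M$ agents of each memory $M\ge0$. Each holds all the strategies of her length and follows one with the highest cumulated payoff. She trades only if her present history has occurred before. The active group with the longest memory then outnumbers all the others together. When a history comes up for the second time, this group plays the action which won the first time, and loses. So the game is anti-persistent on all scales at once. Groups with shorter memory are always outvoted, and nothing obvious corrects a bias that they could see.

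If payoffs are counted only at the last visit to each history, the outcomes form the sequence $0100110101110001\ldots$ of Ehrenfeucht and Mycielski (EM) [5]. Its next digit is the opposite of the digit which last followed the longest repeated suffix. Sutner [6] studied the length of this suffix, the *match length*, through walks on de Bruijn graphs, which also describe histories in the MG [7]. Kieffer and Szpankowski [8] used the tree of repeated words to confine the limit points of the frequency of ones to $[1/4,3/4]$; see [9] for words of length two. Herman and Soltys [10] bounded the time by which all words of a given length appear in terms of the Ackermann function.

Here we show that anti-persistence alone forces a sharp transition, and we locate it. The control parameter is the ratio $2^M/n$ between the number of histories and the age of the game. The result holds for every trajectory, with no averaging over disorder or noise.

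Let us fix the definitions. We write the outcome at time $t\ge1$ as $\chi_t=(-1)^{x_t}$, with $x_t\in\mathbb F_2$. The history of length $j$ at time $t\ge j$ is $h_j(t)=x_{t-j+1}\cdots x_t$, and we say that this word *occurs* at time $t$. We call the sequence **anti-persistent** if there is $k_0\ge1$ such that the first two occurrences of any repeated word of length at least $k_0$ are followed by different letters. Nothing is assumed about later occurrences.

The game described above has this property, however ties are broken. So does the EM rule, started from any finite string. Indeed, at the second occurrence of a word, the longest repeated suffix has just one earlier occurrence, which ends where the word first ended.

For $M<n$, let $\rho^\mu$ be the frequency of the history $\mu$ among $h_M(M),\dots,h_M(n-1)$. Let $\langle\chi|\mu\rangle$ be the average of the outcomes which follow it. We use the order parameter of ref. [2], with histories weighted by their frequency:
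$$\theta_M(n)^2=\sum_\mu\rho^\mu\langle\chi|\mu\rangle^2 .$$
Finally, let $M^*(n)$ be the length of the longest word which occurs twice up to time $n$.

**Theorem.** *For every anti-persistent sequence the following hold as $n\to\infty$.*

*(i) $M^*(n)=(1+o(1))\log_2n$. In particular, for fixed $\epsilon>0$ and large $n$, $\theta_M(n)=1$ whenever $(1+\epsilon)\log_2n\le M<n$.*

*(ii) $\theta_M(n)\to0$ for every choice of $M=M(n)$ with $2^M/n\to0$.*

*(iii) Fix $\epsilon>0$ and let $n$ be large. If $M\le(1-\epsilon)\log_2n$, all but a fraction $n^{-\epsilon^2/2}$ of the $2^M$ histories have occurred by time $n$. If $M\le(\frac12-\epsilon)\log_2n$, all of them have occurred.*

The value in (i) is the smallest that counting allows. Coin tossing gives $2\log_2n$ [11]. The special case of fixed $M$ in (ii) implies, by induction on $M$, that the sequence is Borel normal, and hence balanced as conjectured for the EM sequence [5,8]. Normality by itself says nothing about the scale $M\sim\log_2n$, which is our subject.

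The proof has three steps. We first show that the repeated words of each length are arranged in long cycles. We then find coordinates in which passing from a cycle to a cycle of shorter words is a translation. Finally, a sumset inequality shows that a thin set of repeated words forces a far larger set of slightly shorter ones.

Let us begin with the cycles. Note first that every word occurs infinitely often. Some word $v$ of length $k_0$ does. Any word of length at least $k_0$ which occurs infinitely often has arbitrarily long repeated left extensions, and each of these is followed by both letters. Hence $v0$ and $v1$ occur infinitely often, and we can iterate.

Let $L_t$ be the largest $j$ such that $h_j(t)$ has occurred before time $t$. Let $K_t\le L_t$ be the largest $j$ such that it has occurred at least twice before. Either is $0$ if there is no such $j$. Anti-persistence gives
$$L_{t+1}>j\iff K_t\ge j\qquad(j\ge k_0).\tag{1}$$
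Indeed, $h_j(t)x_{t+1}$ is new at the first two occurrences of $h_j(t)$, and it is old afterwards. Let $T_j$ be the first time with $K_t\ge j$. By counting, $T_j\le2^{j+1}+j$.

Let $W$ be the set of words which occur at least twice up to time $n$. It is closed under taking subwords. We write $W_j$ for its words of length $j$, and $s_j=|W_j|$. Let $f(v)$ and $g(v)$ be the letters which follow and precede the first occurrence of $v$, with $g(v)=0$ if there is no preceding letter. Let $\pi(w)$ be obtained from $w$ by appending $f(w)+1$ and deleting the first letter.

We call $w\in W$ *regular* if

- its first two occurrences are preceded by different letters and followed by different letters, and
- $\pi(w)\in W$ and $w\in\pi(W)$.

Let $r_j$ be the number of words of $W_j$ which are not regular. Put $\psi(s)=(s+3)/\ln(s+3)$, an increasing function which is $o(s)$.

**Lemma 1.** *With constants depending only on $k_0$:*

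*(a) $\sum_{j>k_0}s_j\le n$, and $r_j=O(\psi(s_j)+\psi(s_{j-1}))$ for $j>k_0$.*

*(b) The number of times $t\le n$ with $K_t=L_t$ is $O\big(\sum_{j\le M^*(n)}\psi(s_j)\big)$.*

*(c) If $n=T_k$ with $k$ large, then $M^*(n)=k$, $x_1\cdots x_k\in W$, and for every word $v$*
$$\#\{a\in\mathbb F_2:av\in W\}=\#\{b\in\mathbb F_2:vb\in W\}.\tag{2}$$

*Proof.* Fix $j\ge k_0$. The histories $h_j(j),\dots,h_j(t)$ form a walk on the de Bruijn graph, whose vertices are the words of length $j$ and whose edges are those of length $j+1$. Let $c(v)$ be the number of visits to $v$. Let $\mathrm{in}(v)$ be the number of distinct edges by which $v$ was entered, plus one for the initial vertex.

The number of distinct edges by which $v$ was left is $\min(c(v),2)$, except at the present vertex, where it is $\min(c(v)-1,2)$. Counting edges in both ways,
$$\sum_v\big[\mathrm{in}(v)-\min(c(v),2)\big]=\mathbf 1\{K_t\ge j\}.\tag{3}$$
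Only the initial vertex can give a positive term. That term is at most $1$ and requires three visits. So when $K_t\ge j$, the initial vertex has been visited three times and no term is negative. In particular,
$$h_j(T_j)=x_1\cdots x_j .\tag{4}$$

Call $t$ a *revisit* if $L_t\ge j$. A revisit is a *second visit* if $K_t<j$, and a *return* otherwise. Suppose that $K_{s-1}\ge j>K_s$. By Eq. (1), $s$ is a second visit made through an old edge. We then call $h_j(s)$ a *root*. Its term in Eq. (3) is $-1$ and stays so until its third visit. Since no term is negative at a return, *the first return after $s$ takes place at this root.*

Now let $j>k_0$, and let $t<t'$ be consecutive revisits. We claim that $h_j(t)\to h_j(t')$ is an edge. This is clear if $t'=t+1$. Otherwise Eq. (1) gives $K_{t-1}\ge j-1>K_t$, so $h_{j-1}(t)$ is a root of length $j-1$. By Eq. (1) again, the next return at length $j-1$ is at time $t'-1$. Hence $h_{j-1}(t'-1)=h_{j-1}(t)$, which proves the claim.

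The second visits therefore split into blocks. The first block consists of those before $T_j$. Each other block starts at a root and, at the next return, closes into a cycle of the graph. Different blocks consist of different words.

A closed walk of length $l$ is determined by its $l$ appended letters. So the number $R_j$ of roots in $W_j$ satisfies $R_j\le1+2^{l+1}+s_j/l$ for every integer $l\ge1$. Here the term $1$ accounts for an unfinished block. Taking $l=\lceil\frac12\log_2(s_j+3)\rceil$ gives $R_j=O(\psi(s_j))$.

Next group the second visits up to time $n$ into maximal runs of consecutive times. A run starts at the first revisit, at a root, or after a gap between revisits. As we saw, such a gap begins at a root of length $j-1$. So there are at most $1+R_j+R_{j-1}$ runs.

If $t$ is interior to a run, then $h_j(t)=\pi(h_j(t-1))$ and $h_j(t+1)=\pi(h_j(t))$. Also $L_t=j$, by Eq. (1). Thus $h_j(t)$ is regular unless it is the initial vertex. This gives the bound on $r_j$.

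Put $\lambda_t=\max(L_t,k_0+1)$. By Eq. (1), $\lambda_{t+1}=\max(K_t,k_0)+1$. Hence at most $\lambda_t-\lambda_{t+1}+1$ words longer than $k_0$ have their second occurrence at time $t$. Summing over $t\le n$ completes (a).

If $K_t=L_t=j>k_0$, then $K_{t-1}<j$, so $t$ is a return which ends a block. There are at most $R_j+1$ such times. At most $k_0+2^{k_0+1}$ times have $L_t\le k_0$. This proves (b).

For (c), the first two assertions follow from Eqs. (1) and (4). At time $T_k$, all blocks of words of length $k_0<j\le k$ are finished. View their words as edges between words of length $j-1$. Each block which starts at a root is then a closed walk. So is the first block: by Eq. (4) it begins at $h_{j-1}(T_{j-1})=x_1\cdots x_{j-1}$, and it ends at the prefix of $h_j(T_j)$, which is the same word.

This proves Eq. (2) for $k_0\le|v|<k$. For $|v|\ge k$ both sides vanish. For $|v|<k_0$ both sides equal $2$ when $k$ is large. ∎

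We turn to the linear structure. For letters $a,b$ and any word $v$, define
$$e(avb)=a+b+f(v)+g(v)\in\mathbb F_2 .$$
If $v$ is regular, its first two occurrences have opposite letters on both sides. Hence $f(av)=f(v)+g(v)+a$ and $g(vb)=f(v)+g(v)+b$, so that
$$e(avb)=f(av)+b=g(vb)+a.\tag{5}$$
Suppose that the two words obtained by deleting an end letter of $v$ are also regular. Then Eq. (5) gives $e(av)=g(v)+a$ and $e(vb)=f(v)+b$, and therefore
$$e(avb)=e(av)+e(vb).\tag{6}$$
This is Pascal's rule modulo 2, familiar from Ledrappier's system [12] and from the composition of shift registers [13].

Let $Q$ be a power of $2$. Let $m$ be a word of length $\kappa\ge k_0+2$, which we call the *core*. We say that $m$ is *clean* if every word of $W$ which contains $m$ and has length at most $\kappa+Q-1$ has only regular subwords of length at least $\kappa-1$. An irregular word spoils a number of cores bounded in terms of $Q$. So the number of words of length $j=\kappa+Q-1$ whose first $\kappa$ letters are not a clean core is
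$$O_Q(r_{j-Q}+\dots+r_j).\tag{7}$$

We work in the ring $\mathbb F_2[z]/(z^Q-1)$ and put $u=1+z$. Then $u^Q=0$ and $u^{Q-1}=1+z+\dots+z^{Q-1}$. The *order* of an element $F\ne0$ is the largest $\nu$ such that $u^\nu$ divides $F$.

We identify $F=\sum_{p=0}^{Q-1}Y(-p)z^p$ with the $Q$-periodic sequence $Y$. Multiplication by $u$ becomes $\Delta Y(r)=Y(r)+Y(r+1)$. Thus $F$ has order $\nu$ exactly when $\Delta^iY\equiv1$, where $i=Q-1-\nu$.

Given $F$, define a two-sided sequence $X$ by
$$X_1\cdots X_\kappa=m,\qquad e(X_r\cdots X_{r+\kappa})=Y(r)\quad(r\in\mathbb Z).$$
This has a unique solution, because $e$ changes when either end letter is flipped. The *windows* of $F$ are the words
$$w_s=X_s\cdots X_{s+\kappa+i-1},\qquad 1-i\le s\le1 .$$
Each contains the core, and $w_s$ is determined by $m$ and $Y(s),\dots,Y(s+i-1)$.

Any $i$ consecutive values determine a solution of $\Delta^iY\equiv1$. Hence $F\mapsto w_1$ is a bijection from the $2^i$ elements of order $\nu$ to the words of length $\kappa+i$ which begin with $m$. We call $F$ *present* if $w_1\in W$.

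**Lemma 2.** *Let $m$ be clean, let $F$ be present and of order $\nu$, and let $0\le p\le Q-2-\nu$. If $F+z^pu^\nu$ has order $\nu+1$, then it is present.*

*Proof.* We first show, for any nonzero element, that if one window lies in $W$ then all do. Let $w_s\in W$. Its subwords of length at least $\kappa-1$ are regular, so repeated use of Eq. (6) gives
$$e(w_sX_{s+\kappa+i})=\Delta^iY(s)=1,\qquad e(X_{s-1}w_s)=\Delta^iY(s-1)=1 .$$
By Eq. (5), the first identity says that $w_{s+1}=\pi(w_s)$, which lies in $W$.

Also $w_s=\pi(w')$ for some $w'\in W$. If $a$ is the first letter of $w'$, Eq. (5) gives $e(aw_s)=1$. The second identity then forces $a=X_{s-1}$, so $w_{s-1}=w'\in W$.

Now take $s=1-p$. The sequence corresponding to $z^pu^\nu$ vanishes on $s,\dots,s+i-1$. Since $2-i\le s\le1$, the element $F+z^pu^\nu$ has a window at $s$. This window is the window $w_s$ of $F$ with its last letter deleted, so it lies in $W$. ∎

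To use these translations we need to know that few of them suffice to reach a typical polynomial. Call $z^pu^{2d}$, with $p,d\ge0$, a *term*.

**Lemma 3.** *For every $\eta>0$ there is $\ell$ with the following property. Each polynomial over $\mathbb F_2$ of degree less than $\ell$ can be written as a sum of at most $\ell$ terms of degree less than $\ell$, in such a way that a uniformly random polynomial uses at most $\eta\ell$ terms on average.*

*Proof.* For a power of two $\ell\ge2$, let $\ell\,c(\ell)$ be the mean length of a shortest representation. Monomials are terms, so no shortest representation has more than $\ell$ terms.

Write a uniform polynomial of degree less than $2^N\ell$ as $\sum_{l<2^N}z^{l\ell}G_l$, where the $G_l$ are independent and of degree less than $\ell$. Represent each $G_l$ optimally, by a fixed rule.

Consider one of the at most $\ell^2$ terms $z^pu^{2d}$, and the indices $l$ whose $G_l$ uses it. We pair these indices in rounds $i=0,\dots,N-1$. In round $i$ we pair any two that are still unpaired and differ only in binary digit $i$. Since $1+z^{2^i\ell}=u^{2^i\ell}$, the two paired copies add up to the single term $z^{p+l\ell}u^{2d+2^i\ell}$, where $l$ is the smaller index.

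Let $q_i$ be the probability that a given index uses the term and is unpaired before round $i$. The two indices compared in round $i$ have so far depended on disjoint sets of the $G_l$. Hence $q_{i+1}=q_i(1-q_i)$, which gives $q_N\le1/N$. Therefore
$$c(2^N\ell)\le \tfrac12c(\ell)+\ell/N .$$
As $N$ is arbitrary, $\inf_\ell c(\ell)=0$. ∎

We shall use the Plünnecke–Ruzsa inequality [14]. It states that if $A,B$ are finite nonempty subsets of an abelian group and $|A+B|\le K|A|$, then the $h$-fold sum $hB=B+\dots+B$ has at most $K^h|A|$ elements. It leads to the central estimate.

**Lemma 4.** *For every $\epsilon\in(0,1)$ and $C\ge1$ there are an integer $D\ge1/\epsilon$ and a power of two $Q>2D+2$ with the following property. Let $m$ be a clean core and $j=|m|+Q-1$. Let $A\subset W_j$ consist of at most $2^{(1-\epsilon)Q}$ words, all beginning with $m$. Then at least $2^{CD}|A|$ words of $W_{j-2D}$ begin with $m$.*

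*Proof.* Take $\ell$ from Lemma 3 with $\eta=\epsilon/(8C+32)$. Take $D=2D_0$ with $D_0\ge\max(\ell,1/\epsilon)$, and then let $Q$ be large. We may assume that $A$ is nonempty, and we regard it as a set of present elements of order $0$. Let $A'$ be the set of all present elements of order $2D$. Define
$$B_d=\{0\}\cup\{z^pu^{2d+1}:0\le p<Q-2D\},\qquad B=B_0+\dots+B_{D-1}.$$
Let $J$ be the group of polynomials of degree at most $2D+1$. We claim that
$$A+B\subset A'+J.\tag{8}$$

Let $F=u^{2d}(1+c_1u+c_2u^2+\cdots)$ be present, with $d<D$, and let $0\le p<Q-2D$. As $p'$ runs over $0,1,2,3$, the pair $\big(p',\binom{p'}2\big)$ takes all four values modulo 2. Choose $p'$ so that
$$c_1+p'=1,\qquad c_2+\tbinom{p'}2+p=1\pmod 2 .$$
Expanding $z=1+u$ shows that $F+z^{p'}u^{2d}$ has order $2d+1$, and that $F+z^{p'}u^{2d}+z^pu^{2d+1}$ has order $2d+2$. By Lemma 2 both are present.

So we can add any prescribed element of $B_d$, up to an element of $J$, and raise the order by two. For the element $0$ we take $p=0$, since $u^{2d+1}\in J$. Doing this for $d=0,\dots,D-1$ proves Eq. (8).

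We next show that a small multiple of $B$ is large. Let $N=\lfloor(Q-2D)/(\ell D_0)\rfloor$. For independent uniform polynomials $G_l$ of degree less than $\ell$, put
$$S=\sum_{0\le l<ND_0}z^{l\ell}\,u^{1+2(l\bmod D_0)}\,G_l .$$
This has degree less than $Q$. Since $u$ has constant coefficient $1$, the $G_l$ can be recovered from $S$ one after the other. So $S$ is uniform on a set of $2^{ND_0\ell}=2^{Q-O(1)}$ elements. Here and below $O(1)$ does not depend on $Q$.

Expand each $G_l$ as in Lemma 3. This writes $S$ as a sum of elements of the sets $B_d$. Each residue $l\bmod D_0$ occurs $N$ times. So for each $d$, the number of summands in $B_d$ has mean at most $N\eta\ell$. It is a sum of $ND_0$ independent variables bounded by $\ell$.

Let $h=\lceil2N\eta\ell\rceil$. By Chebyshev's inequality, for large $Q$ all these $D$ numbers are at most $h$ with probability at least $1/2$. In that case $S\in hB$. Thus
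$$|hB|\ge2^{Q-O(1)},\qquad Dh\le4\eta Q+D .$$

Suppose that $|A'|<2^{CD}|A|$. Since $|J|=2^{2D+2}$, Eq. (8) gives $|A+B|\le2^{(C+4)D}|A|$. Hence
$$2^{Q-O(1)}\le|hB|\le2^{(C+4)Dh}|A|\le2^{(1-\epsilon/2)Q+O(1)},$$
which is false for large $Q$. ∎

We can now locate the transition.

*Proof of (i).* If $T_k\le n<T_{k+1}$, then $M^*(n)$ is $k$ or $k+1$. Since $T_k\le2^{k+1}+k$, it suffices to prove $\log_2T_k\ge k-o(k)$. So let $n=T_k$, and put $j_0=k-\lceil\sqrt k\rceil$.

We first check that $s_{j_0}\to\infty$. By Eq. (1), the words $h_{j_0}(t)$ with $j_0\le t\le\min(k,T_{j_0-1})$ are distinct. They are subwords of $x_1\cdots x_k\in W$. Moreover $T_j-j\to\infty$, since otherwise Eq. (4) would make the sequence periodic.

Fix $\epsilon\in(0,1/2)$ and $C\ge2$. Choose $j\le j_0$ which maximizes $2^{Cj}s_j$. Then
$$s_{j-i}\le2^{Ci}s_j\quad(0\le i\le j),\qquad s_j\ge s_{j_0},\qquad j\ge j_0-C^{-1}\log_2n,\tag{9}$$
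where the last bound uses $s_j\le n$. In particular $j$ and $s_j$ tend to infinity.

Take $D$ and $Q$ from Lemma 4 with parameters $\epsilon$ and $2C+1$. Split each word of $W_j$ into a core and its last $Q-1$ letters. By Lemma 1(a) and Eqs. (7) and (9), only $o(s_j)$ of these words have a core which is not clean.

Now consider the words whose core is clean and has at most $2^{(1-\epsilon)Q}$ continuations in $W_j$. By Lemma 4, their number is at most
$$2^{-(2C+1)D}s_{j-2D}\le2^{-D}s_j\le\epsilon s_j .$$
So for a uniform word of $W_j$ and large $k$, the last $Q-1$ letters have entropy at least $(1-2\epsilon)Q$ bits, given the core.

By Eq. (2), the law of a subword of this random word does not depend on its position. Hence the entropy of a letter, given all preceding ones, does not increase along the word. The chain rule gives $\log_2s_j\ge(1-2\epsilon)j$. With $s_j\le n$ and Eq. (9),
$$k-\lceil\sqrt k\rceil\le\Big(\frac1{1-2\epsilon}+\frac1C\Big)\log_2n .$$
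Since $\epsilon$ and $C$ are arbitrary, (i) follows. ∎

Below the transition, the same estimate rules out arbitrage, because the continuations on which a strategy gains form a thin set.

*Proof of (ii).* Let $a^\mu=\pm1$ have the sign of $\langle\chi|\mu\rangle$. The mean gain per round of the strategy $a$ is $\sum_\mu\rho^\mu|\langle\chi|\mu\rangle|$, which is at least $\theta_M(n)^2$. We show that it tends to zero.

Fix $\delta\in(0,1)$, and take $D$ and $Q$ from Lemma 4 with $\epsilon=\delta^2/2$ and $C=1$. Consider a word made of a core of length at least $\max(M,k_0+2)$, followed by $Q-1$ letters. Call it *profitable* if the mean gain of $a$ on these last letters exceeds $\delta$.

For a given core, the continuations correspond bijectively to the sequences of $Q-1$ gains $\pm1$. By Hoeffding's inequality [15], at most $2^{Q-1}e^{-\epsilon(Q-1)}\le2^{(1-\epsilon)Q}$ of them are profitable. We apply Lemma 4 to each clean core and sum over cores of all lengths. This shows that $W$ contains at most
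$$2^{-D}\sum_{j>k_0}s_j\le\delta n$$
profitable words with a clean core.

By (i), only $O(\log n)$ lengths occur in $W$. Treating separately those with $s_j\le\sqrt n$, we get
$$\sum_{j\le M^*(n)}\psi(s_j)=O(n/\log n).\tag{10}$$
So $o(n)$ words of $W$ have a core which is not clean. Only $O_Q(2^M)=o(n)$ words are too short to be split as above.

By Lemma 1(b) and Eq. (10), all but $o(n)$ times $t\le n$ have $K_t<L_t$. Such a time is the second occurrence of $h_{L_t}(t)$, so different times give different words of $W$. Hence, for all but $\delta n+o(n)$ times $t$, the mean gain over the $Q-1$ rounds ending at $t$ is at most $\delta$. Averaging over $t$ bounds the overall mean gain by $2\delta+o(1)$. ∎

Part (i) still allows the game to visit a vanishing fraction of the histories of length $(1-\epsilon)\log_2 n$. This is excluded by the left–right symmetry in Eq. (2).

*Proof of (iii).* By (i) it suffices to treat $n=T_k$, provided we keep some slack in the exponents. Let $y_1,\dots,y_k$ be fair coin tosses, and let $\Phi$ be the largest $j$ with $y_1\cdots y_j\in W$. Thus $\Pr(\Phi\ge j)=s_j2^{-j}$. We claim that the martingale $\mathbb E[\Phi\,|\,y_1\cdots y_i]$ has increments of size at most $1$.

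The increments vanish once the prefix has left $W$. Suppose that the prefix is $v\in W$ and that the next letter is $b$. Repeated use of Eq. (2) shows that any word has equally many left and right extensions of each length in $W$. So, summing over all words $w$ including the empty one,
$$\mathbb E[\Phi\,|\,vb]-|v|=\sum_w2^{-|w|}\mathbf 1\{vbw\in W\}=\sum_w2^{-|w|}\mathbf 1\{wvb\in W\}.$$
Call a word *forced* if exactly one of its two right extensions by a letter lies in $W$. The values for $b=0$ and $b=1$ differ by at most
$$\sum_w2^{-|w|}\mathbf 1\{wv\text{ is forced}\}.\tag{11}$$

A word which ends with a forced word has at most one right extension by a letter in $W$. By Eq. (2), it has at most one left extension by a letter. So a forced word has at most one left extension of each length in $W$.

Group the words $w$ in Eq. (11) according to their shortest suffix $w_0$ for which $w_0v$ is forced. Each group contributes at most $2\cdot2^{-|w_0|}$. No $w_0$ is a suffix of another, so $\sum2^{-|w_0|}\le1$. Thus the sum (11) is at most $2$, which proves the claim.

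The Azuma–Hoeffding inequality [15] now bounds the probability of a deviation $\lambda$ of $\Phi$ from its mean, in either direction, by $e^{-\lambda^2/2k}$.

We saw in the proof of (ii) that $|W|\ge n-o(n)$, which is $2^{k-o(k)}$ by (i). So some $j\le k$ has $s_j\ge2^{k-o(k)}$. For this $j$ we have $j\ge k-o(k)$ and $\Pr(\Phi\ge j)\ge2^{-o(k)}$. The bound on upward deviations then gives $\mathbb E\Phi\ge k-o(k)$.

For $M\le(1-\epsilon+o(1))k$, the fraction of histories outside $W$ is therefore
$$\Pr(\Phi<M)\le e^{-(\epsilon^2/2-o(1))k}.$$
As $k=(1+o(1))\log_2n$ and $e>2$, this is less than $n^{-\epsilon^2/2}$ for large $n$.

Finally, at most $\Phi+1$ increments are nonzero. So $\Phi\ge\mathbb E\Phi-(\Phi+1)$ for every outcome of the tosses, which means $\Phi\ge k/2-o(k)$. ∎

The theorem has some limits. It concerns strict anti-persistence on all large scales, and it does not locate the critical point of the MG with a few randomly drawn strategies per agent. It gives the width of the transition only as $o(\log n)$, and we do not know whether $M^*(n)-\log_2n$ is bounded. Part (iii) gives the optimal exponent, $2^{M+o(M)}$, for the time needed to see almost all histories of length $M$. For the very last history it gives only $4^{M+o(M)}$. Irregular words are rare overall, but our argument does not prevent them from gathering near the few histories which are still missing.

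To sum up, a market which contradicts itself at the second occurrence of every long history leaves asymptotically no arbitrage to any strategy whose table is much smaller than the age of the market. This is true even if the strategy is chosen with hindsight. To leading exponential order, such a market also avoids repetitions for as long as any binary sequence can. Both facts come from one mechanism: a thin set of repeated histories would force more repetitions of shorter histories than the elapsed time allows.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet and M. Marsili, *Phase transition and symmetry breaking in the minority game*, Phys. Rev. E **60**, R6271 (1999); cond-mat/9904071.

[3] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[4] R. Metzler, *Antipersistent binary time series*, cond-mat/0109243.

[5] A. Ehrenfeucht and J. Mycielski, *A pseudorandom sequence – how random is it?*, Amer. Math. Monthly **99**, 373 (1992).

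[6] K. Sutner, *The Ehrenfeucht–Mycielski sequence*, in *Implementation and Application of Automata* (Springer, 2003), doi:10.1007/3-540-45089-0_26.

[7] D. Challet and M. Marsili, *Relevance of memory in minority games*, Phys. Rev. E **62**, 1862 (2000).

[8] J. C. Kieffer and W. Szpankowski, *On the Ehrenfeucht–Mycielski balance conjecture*, DMTCS Proc. **AH**, 19 (2007). The study of the first two occurrences of a word, and of the set $W$, follows this paper and ref. [6].

[9] K. Krishna and S. Nandakumar, arXiv:1710.01325.

[10] G. Herman and M. Soltys, *On the Ehrenfeucht–Mycielski sequence*, J. Discrete Algorithms **7**, 500 (2009).

[11] R. Arratia and M. S. Waterman, Adv. Math. **55**, 13 (1985).

[12] F. Ledrappier, C. R. Acad. Sci. Paris Sér. A **287**, 561 (1978).

[13] J. Mykkeltveit, M.-K. Siu and P. Tong, Information and Control **43**, 202 (1979).

[14] H. Plünnecke, J. Reine Angew. Math. **243**, 171 (1970); I. Z. Ruzsa, Scientia Ser. A **3**, 97 (1989). For a short proof see G. Petridis, Combinatorica **32**, 721 (2012).

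[15] W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963); K. Azuma, Tôhoku Math. J. **19**, 357 (1967). A martingale with $k$ increments of size at most $1$ exceeds its initial value by $\lambda\ge0$ with probability at most $e^{-\lambda^2/2k}$.
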